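\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}
\title{A Square-Root Law for the Worst-Case Price of Learning in Dynamic Congestion Games with Strongly Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A navigation platform learns about a road from the users it sends there, and a larger group brings both a better report and more congestion. We determine the worst-case cost of this trade-off up to a universal constant, for nonatomic routing with strongly convex link costs and bounded exogenous states drawn from a known prior. Suppose the state of link $e$ moves by at most $v_e$ per slot on average, its total cost has curvature $b_e$, and the report of $n$ users has variance at most $\sigma_e^2/n$ plus a fixed floor. For slowly changing states, the optimal worst-case long-run loss against a planner who sees all states is of order $\sum_e\sigma_e\sqrt{v_e/b_e}$ per slot. A form of Thompson sampling attains this bound on every network, whatever the bounded demands and the correlations among states. The matching lower bound holds on parallel networks. For affine costs, the same policy aimed at the Wardrop equilibrium costs at most $4/3$ of the optimum plus this bound. The bound also limits the total that users could gain by deviating after reading all of the platform's data, and rebates of that size make the policy an exact equilibrium. In the worst case, no policy with a loss of this order can reduce the order of this gain. With constant demand and carry-over coefficients below one, the loss bound survives leftover congestion, up to a lower-order term.
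\end{abstract}

\section{Introduction}
Crowdsourcing platforms estimate changing road conditions from the reports of their own users. Li and Duan \cite{LD,LDj} model a tension in this process: sending more users along a path makes their fused report more accurate, but it also congests the path. They report a price of anarchy (PoA) of at least $2$ for myopic routing, and of less than $5/4$ for a mechanism that combines hiding with probabilistic recommendations. Their benchmark, the socially optimal learning policy, is a non-convex dynamic program whose value they do not determine. So we do not know what it costs a network to learn from its own traffic. Related routing work treats experimentation on two roads \cite{Meigs}, side payments in queues \cite{LDS}, or unknown latencies that stay fixed \cite{WuAmin,Gollapudi,Michou}.

Online learning gives answers on both sides of this question. Let the environment drift by $v$ per slot. In multi-armed bandits, where costs are linear in the allocation, the optimal loss per slot is of order $v^{1/3}$ \cite{BGZ14}. Min and Russo \cite{MinRusso} obtain a Bayesian version, up to logarithms, from a general information-theoretic analysis. With strongly convex losses and feedback whose quality does not depend on the action, the order is $v^{2/3}$ up to logarithms, where $v$ is the speed of the comparator \cite{BabyWang}. (The square-root rate in \cite{BGZ15} also concerns such feedback, with drift measured in function values.) Berthet and Perchet \cite{BP} combine curvature with feedback that improves with use, in a stationary problem. Crowdsourced routing has all three features: curvature, drift, and links that fall silent when they are abandoned.

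Selfish users add a further difficulty. They can be led to explore by withholding information \cite{KMP,MSS}, by their uncertainty about when they arrive \cite{RBR}, or by payments \cite{Frazier,WangHuang}. The first two methods need the platform to know something that its users do not.

We therefore address two questions, which correspond to the two issues raised in \cite{LD}. The first is \emph{how much travel cost is lost under the best balance of learning accuracy and congestion}. The second is \emph{how far such routing must be from an equilibrium when users see all the data}. Our contributions are the following.
\begin{itemize}
\item \emph{The price of learning:} For nonatomic users, strongly convex costs and bounded exogenous states with a known prior (Section~\ref{sec:model}), Theorem~\ref{thm:main} determines the optimal worst-case long-run loss up to a universal constant. For slow changes it is $\sum_e\sigma_e\sqrt{v_e/b_e}$, with no logarithm and no dependence on the demand. The upper bound holds on all networks, and parallel networks attain it.
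\item \emph{The price of incentives:} For affine costs, Theorem~\ref{thm:selfish} gives a mechanism that hides nothing and is within $4/3$ of the optimum, up to this additive loss. The users' total gain from deviating obeys the same bound. Theorem~\ref{thm:tradeoff} shows that, at this order of loss, the order of the gain is optimal in the worst case.
\item \emph{Leftover congestion and other extensions:} Theorem~\ref{thm:carry} lets users congest a link for later arrivals, under constant demand and carry-over coefficients below one. Corollary~\ref{cor:ext} gives the tight exponent $(d+1)/(3d+1)$ for congestion terms of degree $d$. It also treats rough states, unknown priors on finitely many scenarios, and a class of atomic games.
\end{itemize}

Our policy is Thompson sampling \cite{Thompson}, applied to a whole cohort as in randomized probability matching \cite{Scott}. Charging regret to information is due to Russo and Van Roy \cite{RVR}, and non-entropic potentials were used to remove logarithms in \cite{LS,BS}. The main new ingredient is a potential that responds to rare large errors at all scales at once, yet is Lipschitz under movements of the state. We use none of the results of \cite{LD,LDj}.

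\section{System Model}\label{sec:model}
We first describe the network and its changing states, and then the users' reports.

\subsection{Dynamic Congestion Model}
The network is a finite directed graph with finitely many origin--destination (O--D) pairs. In slot $t=1,2,\dots$, a mass $N_k(t)$ of nonatomic users travels between pair $k$. Demands are bounded by a constant. A feasible flow splits each demand over the paths of its pair. We write $n_P(t)$ for the flow on path $P$ and $n_e(t)$ for the flow on link $e$.

Link $e$ has a hidden state $\theta_e(t)\in[0,\Lambda_e]$. It is \emph{safe} if $\Lambda_e=0$ and \emph{stochastic} otherwise. Let $S$ be the set of stochastic links. The \emph{scenario} $\omega$ consists of all states and demands in all slots. It is drawn from a known prior and is not affected by routing. The prior need not be Markov or stationary, and it may correlate links and demands in any way. We assume only that $\theta_e$ has \emph{speed} at most $v_e$:
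\begin{equation}\label{eq:speed}
\E\sum_{t<T}|\theta_e(t+1)-\theta_e(t)|\le v_eT\quad\text{for all }T.
\end{equation}

A user of link $e$ pays $c_e(n_e,\theta_e)\ge0$. The link's total cost is $F_e(n,\theta)=n\,c_e(n,\theta)$, and the social cost is $C(n,\theta)=\sum_eF_e(n_e,\theta_e)$. Each $F_e$ is known, continuous, and continuously differentiable in $n$. For flows up to the largest total demand, we assume:
\begin{itemize}
\item[(A1)] $F_e(n,\theta)-b_en^2$ is convex in $n$, where $b_e\ge0$, and $b_e>0$ for $e\in S$.
\item[(A2)] $|\partial_nF_e(n,\theta)-\partial_nF_e(n,\theta')|\le|\theta-\theta'|$.
\end{itemize}
The main example is the \emph{affine} cost
\begin{equation}\label{eq:affine}
c_e(n,\theta)=\ell_e+\theta+b_en,\qquad\ell_e\ge0.
\end{equation}
Leftover congestion is added in Section~\ref{sec:ext}. Unlike \cite{LD}, we postulate no separate error cost. Errors matter through the routing mistakes that they cause.

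\subsection{Crowdsourced Learning Model}
The platform's history $\HH_t$ contains the demands and its own coin tosses up to slot $t$, and all reports before slot $t$. A \emph{policy} chooses a feasible flow $n(t)$ as a function of $\HH_t$. An unused link reports nothing. If $e\in S$ and $n_e(t)>0$, the link returns one fused report $y_e(t)$. Reports have a known law, and given $(\omega,\HH_t)$,
\begin{equation}\label{eq:report}
\E\,y_e(t)=\theta_e(t),\qquad \mathrm{Var}\,y_e(t)\le\frac{\sigma_e^2}{n_e(t)}+\Lambda_e^2.
\end{equation}
Here $\sigma_e>0$ measures individual noise, and the floor $\Lambda_e^2$ allows noise common to the whole group.

This covers one-bit majority votes like those of \cite{LD}. Let a hazard occur with probability $\theta/\Lambda$. Let the vote $Y$ of $n$ users be $1$ with probability $q_H(n)$ under a hazard and $q_L(n)$ otherwise. Then $y=\Lambda(Y-q_L)/(q_H-q_L)$ satisfies (\ref{eq:report}) whenever $q_H(n)-q_L(n)\ge\min\{1/2,\Lambda\sqrt n/(2\sigma)\}$.

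\section{Problem Formulation and the Price of Learning}
In this section users follow the platform. We define the loss, introduce a policy, and compare it with all other policies.

\subsection{Problem Formulation for Socially Optimal Learning}
Let $X^*(t)$ be a feasible flow that minimizes $C(\cdot,\theta(t))$. All such selections are taken to be measurable. The \emph{regret} per slot of a policy is
\[
R(T)=\frac1T\,\E\sum_{t\le T}\big[C(n(t),\theta(t))-C(X^*(t),\theta(t))\big],
\]
and its long-run regret is $R=\limsup_TR(T)$. The subtracted term is the same for all policies, so a socially optimal policy is one that minimizes regret. We call the minimum the \emph{price of learning}.

\subsection{Posterior-Averaged Routing}
\begin{definition}[\textbf{PAR}]
A \emph{target} is a sequence of feasible flows $X(t)$ determined by $\omega$. Posterior-averaged routing (PAR) with target $X$ chooses $n_P(t)=\E[X_P(t)\mid\HH_t]$ for every path $P$.
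\end{definition}
This flow is feasible because the current demands are known. For the target $X^*$ it has a distributed implementation. Each user samples the current states from the posterior, computes the optimal flow for that sample, and picks a path of his O--D pair in proportion to it. If states follow Markov chains, and links, report noises and demands are mutually independent, the posterior is one filter per link. No dynamic program is solved and no exploration rate is tuned.

Our central estimate holds link by link, for any target.
\begin{proposition}\label{prop:link}
Run PAR with any target $X$. Fix $e\in S$, omit its index, and let $\delta>0$. Let $\vartheta(t)\in[0,\Lambda]$ be determined by $\omega$, have speed at most $v$, and satisfy $|\vartheta(t)-\theta(t)|\le\delta/24$. (One may take $\vartheta=\theta$.) Then
\begin{multline}\label{eq:master}
\frac1T\,\E\sum_{t\le T}\big[F(n(t),\theta(t))-F(X(t),\theta(t))\big]\\
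\le\frac{25\delta^2}{b}+1536\Big(\sigma^2+\frac{5\Lambda^2\delta}{4b}\Big)\frac{v+\Lambda/T}{\delta^2}.
\end{multline}
The left side is also at most $\Lambda^2/(16b)$.
\end{proposition}
The first term is the cost of leaving errors of size $\delta$ unresolved. The proof shows that any further loss comes with a proportional drop in a potential of the posterior. Only movement of the state can raise this potential again, which gives the second term.

\subsection{Policies Comparison via Regret Analysis}
For $e\in S$ define
\begin{align*}
\Gamma_e(v)&=\min\Big\{\frac{\Lambda_e^2}{b_e},\ \max\Big\{\sigma_e\sqrt{\frac v{b_e}},\ \frac{(\Lambda_e^2v)^{2/3}}{b_e}\Big\}\Big\},\\
B(T)&=1000\sum_{e\in S}\Gamma_e\big(v_e+\Lambda_e/T\big).
\end{align*}
For all sufficiently small $v$ we have $\Gamma_e(v)=\sigma_e\sqrt{v/b_e}$.

\begin{theorem}\label{thm:main}
(a) In every instance of the model of Section~\ref{sec:model}, PAR with target $X^*$ has $R(T)\le B(T)$ for all $T$. In particular,
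\[
R\le1000\sum_{e\in S}\Gamma_e(v_e).
\]
(b) For any positive numbers $(b_e,\sigma_e,\Lambda_e,v_e)_{e\in S}$, there is an instance with these parameters in which every policy has
\[
R(T)\ge\frac1{128}\sum_{e\in S}\Gamma_e(v_e)\quad\text{for all }T.
\]
It is a parallel network with affine costs, one uncongested safe path, constant demand, independent two-state stochastic paths and Gaussian reports.
\end{theorem}
Both parts also hold for the normalized $\rho$-discounted regret, with $1-\rho$ in place of $1/T$. Since no policy has negative regret, PAR is within $B(T)$ of the socially optimal policy in every instance. Its flows also track the right ones, because (A1) and optimality give $C(n,\theta)-C(X^*,\theta)\ge\sum_eb_e(n_e-X_e^*)^2$.

A heuristic explains the square root. Suppose a path is usually worse than the alternative by $g$, and turns better by $g$ at a rate of about $v/g$. Keeping $n$ users on it costs $ng$ per slot. They detect a change after about $\sigma^2/(ng^2)$ slots, each of which wastes about $g^2/b$. The sum $ng+\sigma^2v/(bng)$ has minimum $2\sigma\sqrt{v/b}$, whatever $g$ is. Thus a wide range of scales are equally hard, and treating them one at a time would lose a logarithm.

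\section{PAR Mechanism with Selfish Users}
We now take the affine costs (\ref{eq:affine}) and let each user minimize the expected cost of his own trip. We first recall why some slack or payment is needed, and then determine how much.

\subsection{Benchmark Informational Mechanisms}
The next lemma is the familiar unexplorable-arm obstruction \cite{KMP,MSS}.
\begin{lemma}\label{lem:none}
For each $\varepsilon\in(0,1/2)$ there is a two-path affine instance with the following property. If users know their slot, receive no payments and best respond exactly, then any way of disclosing or hiding information has long-run cost at least $1/(2\varepsilon)$ times that of socially optimal learning.
\end{lemma}
This covers myopic routing, hiding and private recommendations. The analysis in \cite{LD,LDj} assumes a prior under which users are willing to try the stochastic paths. We make no such assumption.

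\subsection{Mechanism Design and Analysis}
Let the platform publish all of $\HH_t$. A user then expects path $P$ to cost $\bar c_P(t)=\sum_{e\in P}\E[c_e(n_e(t),\theta_e(t))\mid\HH_t]$. The \emph{deviation gain} adds up what all users could save by switching unilaterally:
\[
G(T)=\frac1T\,\E\sum_{t\le T}\sum_Pn_P(t)\Big(\bar c_P(t)-\min_{Q\sim P}\bar c_Q(t)\Big).
\]
Here $Q\sim P$ means that $Q$ serves the same O--D pair. Put $G=\limsup_TG(T)$. Myopic routing is the case of zero gain.

Let $X^W(t)$ be a Wardrop equilibrium for the true states $\theta(t)$, so that it uses only cheapest paths. Let $d_P(t)\ge0$ be the amount by which the cost of $P$ at this equilibrium exceeds that of a cheapest path of its pair.
\begin{definition}[\textbf{PAR mechanism}]
The platform publishes $\HH_t$ and recommends paths according to PAR with target $X^W$. In the version with rebates, it also offers $\phi_P(t)=\E[d_P(t)\mid\HH_t]$ to each user of $P$.
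\end{definition}

\begin{theorem}\label{thm:selfish}
In every instance of Section~\ref{sec:model} with affine costs, the PAR mechanism has the following properties for all $T$.
\begin{itemize}
\item[(a)] Its expected social cost per slot is at most $4/3$ times that of $X^*$, plus $B(T)$.
\item[(b)] Without payments, $G(T)\le B(T)$.
\item[(c)] With rebates, every recommendation is an exact best response given $\HH_t$. The expected payout per slot is at most $B(T)$.
\end{itemize}
\end{theorem}
All three parts come from one identity: the expected payout equals the expected excess of PAR's social cost over that of $X^W$. Part (b) bounds a total, and a few explorers may still have large individual gains. The rebates in (c) remove these.

Any nonnegative rebates that make a flow an exact equilibrium given $\HH_t$ must pay at least its deviation gain. The next theorem therefore shows that both (b) and (c) have the best order.
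\begin{theorem}\label{thm:tradeoff}
Fix $b,\sigma,\Lambda>0$ and $A\ge1$. For every sufficiently small $v>0$, there is an affine instance with one safe path and one stochastic path with these parameters, in which $X^W=X^*$ and every policy satisfies
\[
R\le A\,\sigma\sqrt{v/b}\quad\Longrightarrow\quad G\ge\frac{10^{-6}}{A}\,\sigma\sqrt{v/b}.
\]
\end{theorem}

\section{Leftover Congestion and Further Extensions}\label{sec:ext}
In \cite{LD}, users also delay later arrivals, by a factor that depends on the hidden state. To include this, let a user of link $e$ pay $\ell_e(\theta_e(t))+w_e(t)$, where $w_e(0)=0$ and
\begin{equation}\label{eq:carry}
w_e(t)=\alpha_e(\theta_e(t))\,w_e(t-1)+b_en_e(t).
\end{equation}
We assume that all $b_e>0$, that $\ell_e\ge0$ and $\alpha_e$ are Lipschitz, and that $0\le\alpha_e\le\bar\alpha<1$. Put $\beta_e=b_e/(1-\alpha_e)$. The \emph{steady-state cost} $F_e(n,\theta)=\ell_e(\theta)n+\beta_e(\theta)n^2$ satisfies (A1), and we choose the unit of $\theta_e$ so that it satisfies (A2). PAR now uses the targets of these steady-state costs. Let $\mathrm{OPT}(T)$ be the expected cost per slot, under (\ref{eq:carry}), of the best flow sequence chosen with knowledge of the entire scenario.

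\begin{theorem}\label{thm:carry}
In this model let the demands be constant, and put $\nu=1/T+\sum_{e\in S}v_e$. There is a constant $K$, depending only on the network, the demands and the cost functions, such that:
\begin{itemize}
\item[(a)] PAR with target $X^*$ has expected cost per slot at most $\mathrm{OPT}(T)+B(T)+K\nu$.
\item[(b)] Suppose each $\alpha_e$ is constant and $\ell_e(\theta)=\ell_e(0)+\theta$. Then PAR with target $X^W$ has expected cost per slot at most $\frac43\mathrm{OPT}(T)+B(T)+K\nu$. Its deviation gain under (\ref{eq:carry}) is at most $B(T)+K\sqrt\nu$.
\end{itemize}
\end{theorem}
The extra cost is linear in the speeds, so the square-root term dominates for slow changes. Our last result returns to the model without carry-over.

\begin{corollary}\label{cor:ext}
\begin{itemize}
\item[(a)] \emph{Higher degrees.} Replace (A1) on stochastic links by $c_e=\ell_e+\theta+a_en^d$, with $a_e>0$ and $d\ge1$. As the speeds tend to zero with the other parameters fixed, the worst-case long-run price of learning is of order
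\[
\sum_{e\in S}(\sigma_e^2v_e)^{\frac{d+1}{3d+1}}\,a_e^{-\frac2{3d+1}},
\]
and PAR attains this order.
\item[(b)] \emph{Rough states.} Replace (\ref{eq:speed}) by the condition that $\theta_e$ stays within $\eta_e$ of a $[0,\Lambda_e]$-valued function of $\omega$ with speed at most $v_e$. Then PAR has $R(T)\le B(T)+O(\sum_{e\in S}\eta_e^2/b_e)$.
\item[(c)] \emph{No prior.} Fix $T$ and a finite set of scenarios, each with speeds at most $(v_e)$. Some randomized policy has $R(T)\le B(T)$ in every one of them.
\item[(d)] \emph{Atomic users.} Let the network be acyclic, with one O--D pair, integer demands, affine costs and $\sigma_e\ge\Lambda_e$ on $S$. Some policy with integer flows has $R(T)\le\frac94B(T)+\frac14\sum_eb_e$.
\end{itemize}
\end{corollary}

Our bounds identify orders of growth, and their constants are too large for numerical use. They are tight in the worst case, not for each prior. We do not cover carry-over coefficients of at least one, which \cite{LD} allows, or carry-over together with random demand.

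\appendix

\subsection{Proof of Proposition~\ref{prop:link}}\label{app:link}
We write $\E_t$, $\PP_t$ and $\Cov_t$ for conditioning on $\HH_t$. We build a potential, bound its decrease from below, and then bound the loss by that decrease.

\subsubsection{The Potential}
For $g\ge\delta$ put $\epsilon_g=\delta^2/g^2$ and
\[
h_g(p)=2\sqrt{\epsilon_g}\big(\sqrt{p+\epsilon_g}-\sqrt{\epsilon_g}\big),\qquad p\in[0,1].
\]
This function is concave and $1$-Lipschitz, and $0\le h_g(p)\le p$. Let $U$ have law $\pi$ on $[0,\Lambda]$. For $a\in\mathbb R$ put $p^\pm(g)=\PP(\pm(U-a)>g)$ and
\[
\Psi_a(\pi)=3\,\E|U-a|+\sum_\pm\int_\delta^\infty h_g(p^\pm(g))\,dg.
\]
For any numbers $u,u'$,
\[
\sum_\pm\int_\delta^\infty\big|1_{\pm(u-a)>g}-1_{\pm(u'-a)>g}\big|\,dg\le|u-u'|.
\]
So the integral part of $\Psi_a$ changes by at most $\E|U-U'|$ when $U$ is replaced by any $U'$ coupled with it. Shifting $a$ is the same as shifting $U$, so this part is also $1$-Lipschitz in $a$. Hence $\Psi=\min_a\Psi_a$ is attained, and
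\begin{equation}\label{eq:lip}
0\le\Psi\le2\Lambda,\qquad|\Psi(\pi)-\Psi(\pi')|\le4\,\E|U-U'|,
\end{equation}
where the bound $2\Lambda$ comes from $a=\Lambda/2$.

The right derivative of $\E|U-a|$ in $a$ is $2\PP(U\le a)-1$. At a minimizer we therefore have $3(2\PP(U\le a)-1)+1\ge0$. Together with the same argument on the left, this gives
\begin{equation}\label{eq:quant}
\PP(U\le a)\ge\tfrac13,\qquad\PP(U\ge a)\ge\tfrac13.
\end{equation}
In particular $a\in[0,\Lambda]$.

Let $\pi_t$ and $\pi_t'$ be the laws of $\vartheta(t)$ given $\HH_t$ and given $\HH_{t+1}$. In slot $t$, let $a$ be the smallest minimizer for $\pi_t$ and let $p^\pm$ be the corresponding tails. Define
\[
j(\kappa)=\frac{\kappa^2}{(1+\kappa)^{3/2}},\qquad J_t=\sum_\pm\int_\delta^\infty j\Big(\frac{p^\pm(g)}{\epsilon_g}\Big)dg.
\]

\subsubsection{Decrease of the Potential}
Put $s^2(n)=\sigma^2/n+5\Lambda^2/4$, with $s^2(0)=\infty$. We claim that under \emph{any} policy,
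\begin{equation}\label{eq:info}
\E\sum_{t\le T}\frac{J_t}{s^2(n(t))}\le\frac{256(\Lambda+vT)}{\delta^2}.
\end{equation}

Fix a slot with $n>0$ and let $\tilde y=y-\Lambda/2$. By (\ref{eq:report}), $\E[\tilde y^2\mid\omega,\HH_t]\le s^2$. Fix $g\ge\delta$ and write $\epsilon=\epsilon_g$. Let $I$ be the indicator of $\vartheta-a>g$, and let $p=\E_tI$ and $p'=\E_{t+1}I$.

Take a copy $(\hat\vartheta,\hat I)$ of $(\vartheta,I)$ that is independent given $\HH_t$. Then
\[
\Cov_t(I,\vartheta)=\E_t\big[I(1-\hat I)(\vartheta-\hat\vartheta)\big]\ge pg/3.
\]
Indeed, the integrand is nonnegative and exceeds $g$ when $I=1$ and $\hat\vartheta\le a$, so (\ref{eq:quant}) applies. Also $|\Cov_t(I,\theta-\vartheta)|\le\frac\delta{24}\E_t|I-p|\le pg/12$. As $\tilde y$ is $\HH_{t+1}$-measurable,
\begin{equation}\label{eq:cov}
\E_t[(p'-p)\tilde y]=\E_t[(I-p)\tilde y]=\Cov_t(I,\theta)\ge\frac{pg}4.
\end{equation}

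Let $D=\E_t(\sqrt{p'+\epsilon}-\sqrt{p+\epsilon})^2$. We have $\E_t[p'\tilde y^2]=\E_t[I\tilde y^2]\le ps^2$. So (\ref{eq:cov}) and the Cauchy--Schwarz inequality give
\begin{align*}
\frac{p^2g^2}{16}&\le D\,\E_t\big[(\sqrt{p'+\epsilon}+\sqrt{p+\epsilon})^2\tilde y^2\big]\\
&\le4D(p+\epsilon)s^2.
\end{align*}
Expanding $D$ and using $\E_tp'=p$, we obtain
\begin{align*}
h_g(p)-\E_th_g(p')=\frac{\sqrt\epsilon\,D}{\sqrt{p+\epsilon}}
&\ge\frac{\sqrt\epsilon\,p^2g^2}{64s^2(p+\epsilon)^{3/2}}\\
&=\frac{\delta^2j(p/\epsilon)}{64s^2}.
\end{align*}
The lower tail is symmetric. The first term of $\Psi_a$ is linear in $\pi$, and $\Psi(\pi_t')\le\Psi_a(\pi_t')$. Integrating over $g$ therefore yields
\[
\Psi(\pi_t)-\E_t\Psi(\pi_t')\ge\frac{\delta^2J_t}{64s^2(n(t))}.
\]
For $n=0$ this holds by concavity of $h_g$. By (\ref{eq:lip}),
\[
\E\Psi(\pi_{t+1})\le\E\Psi(\pi_t')+4\,\E|\vartheta(t+1)-\vartheta(t)|.
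\]
Thus the expected decreases over $t\le T$ sum to at most $2\Lambda+4vT$. This proves (\ref{eq:info}).

\subsubsection{Loss in One Slot}
Now let $n=\E_tX$ and $r_t=\E_t[F(n,\theta)-F(X,\theta)]$. Put
\[
Z=|X-n|,\qquad m=\E_tZ,\qquad z=(\E_tZ^2)^{1/2}.
\]
Then $m\le z$, and $m\le2n$ because $X\ge0$. By (A2),
\[
F(n,\theta)-F(X,\theta)\le F(n,a)-F(X,a)+|\theta-a|Z.
\]
By (A1), $F(X,a)\ge F(n,a)+\partial_nF(n,a)(X-n)+bZ^2$. The linear term has conditional mean zero, so
\begin{equation}\label{eq:slot}
r_t\le\E_t\big[|\theta-a|Z\big]-bz^2.
\end{equation}
This is valid for any $\HH_t$-measurable $a\in[0,\Lambda]$. The choice $a=\Lambda/2$ gives $r_t\le\Lambda z/2-bz^2\le\Lambda^2/(16b)$, which is the last claim of the proposition.

Return to the minimizer $a$. If $z=0$ then $r_t=0$, so assume $z>0$. Put $g_0=\max\{z\delta/m,\ bz/2\}\ge\delta$. Writing $|\vartheta-a|=\int_0^\infty1_{|\vartheta-a|>g}\,dg$ and using Cauchy--Schwarz for $g>g_0$, we get
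\begin{equation}\label{eq:layer}
\E_t\big[|\vartheta-a|Z\big]\le g_0m+z\delta\sum_\pm\int_{g_0}^\infty\sqrt{\frac{p^\pm(g)}{\epsilon_g}}\,\frac{dg}g.
\end{equation}
For $\kappa\ge0$ and $x\ge1$,
\[
\sqrt\kappa\le x^{-1/3}+2^{3/2}x\,j(\kappa).
\]
Indeed, if $\sqrt\kappa>x^{-1/3}$ then $1+1/\kappa\le2x^{2/3}$, and $\sqrt\kappa=j(\kappa)(1+1/\kappa)^{3/2}$. Taking $x=g/g_0$ bounds (\ref{eq:layer}) by
\[
g_0m+6z\delta+2^{3/2}\frac{z\delta}{g_0}J_t.
\]
Here $g_0m\le z\delta+bz^2/2$ and $z\delta/g_0=\min\{m,2\delta/b\}\le2\min\{n,\delta/b\}$. Replacing $\vartheta$ by $\theta$ adds at most $z\delta/24$. So (\ref{eq:slot}) gives
\begin{align}
r_t&\le\big(7+\tfrac1{24}\big)z\delta-\tfrac12bz^2+6\min\{n,\delta/b\}J_t\notag\\
&\le\frac{25\delta^2}b+6\Big(\sigma^2+\frac{5\Lambda^2\delta}{4b}\Big)\frac{J_t}{s^2(n)}.\label{eq:slot2}
\end{align}
Summing (\ref{eq:slot2}) and applying (\ref{eq:info}) proves (\ref{eq:master}).\qed

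\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
For a stochastic link write
\[
\Delta(v)=\min\big\{\Lambda,\max\{(\sigma^2bv)^{1/4},(\Lambda^2v)^{1/3}\}\big\},
\]
so that $\Gamma(v)=\Delta(v)^2/b$.

\subsubsection{Upper Bound}
Let $X$ be any target. By Jensen's inequality, PAR's expected cost on a safe link is at most that of $X$. For a stochastic link put $\hat v=v+\Lambda/T$ and $\Delta=\Delta(\hat v)$. If $\Delta=\Lambda$, use the bound $\Lambda^2/(16b)$. Otherwise $\sigma^2\hat v\le\Delta^4/b$ and $\Lambda^2\hat v\le\Delta^3$. With $\delta=4\Delta$, the right side of (\ref{eq:master}) is then at most $(400+96+480)\Delta^2/b$. Hence
\begin{equation}\label{eq:any}
\frac1T\,\E\sum_{t\le T}\big[C(n(t),\theta(t))-C(X(t),\theta(t))\big]\le0.976\,B(T).
\end{equation}
Taking $X=X^*$ proves (a).

\subsubsection{Lower Bound}
Put $\delta_e=\Delta_e(v_e)/2$ and $L_e=\lceil\delta_e/v_e\rceil$. The safe path costs $\ell_0=\max_e\Lambda_e$. Path $e$ has $\ell_e=\ell_0-\Lambda_e/2$. Its state is $\Lambda_e/2\pm\delta_e$, with the sign redrawn uniformly and independently for each block of $L_e$ slots. The speed is at most $\delta_e/L_e\le v_e$. The demand is $N=\sum_e\delta_e/(2b_e)$. Report noises are independent and Gaussian, with equality in (\ref{eq:report}).

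The social cost is $N\ell_0+\sum_e(\pm\delta_en_e+b_en_e^2)$, and the demand suffices to minimize all terms at once. So regret is a sum over paths. Fix a path, omit its index, and put
\[
\gamma=\max_n(\delta n-bn^2)=\delta^2/(4b).
\]
The path's regret in a slot is at least $\delta n$ in the high state and at least $(\gamma-\delta n)_+$ in the low state.

Consider the $L'\le L$ slots of a block that lie within the horizon. Condition on the history before the block and on the states of the other paths. Let $\PP_+$ and $\PP_-$ be the laws under the high and low states. With $W=(\delta/\gamma)\sum_tn(t)$, summed over these slots, their expected regret is at least
\begin{equation}\label{eq:block}
\tfrac\gamma2\big(\E_+W+\E_-(L'-W)_+\big).
\end{equation}
We show that this is at least $\gamma L'/8$. That is clear if $\E_+W\ge L'/4$, so assume otherwise.

The history at the start of the last slot determines $W$. If $L=1$, this history has the same law in both states. If $L\ge2$, then $L\le2\delta/v$, and the chain rule bounds the relative entropy of $\PP_+$ from $\PP_-$ on this history by
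\begin{align}
\E_+\sum_t\frac{2\delta^2}{\sigma^2/n(t)+\Lambda^2}
&\le\min\Big\{\frac{\delta\gamma L}{2\sigma^2},\frac{2\delta^2L}{\Lambda^2}\Big\}\notag\\
&\le\min\Big\{\frac{\delta^2\gamma}{\sigma^2v},\frac{4\delta^3}{\Lambda^2v}\Big\}.\label{eq:kl}
\end{align}
Either $\delta^4\le\sigma^2bv/16$ or $\delta^3\le\Lambda^2v/8$, so (\ref{eq:kl}) is at most $1/2$. By Pinsker's inequality the total variation distance is at most $1/2$. Thus $\E_-(L'-W)_+\ge3L'/4-L'/2$, and (\ref{eq:block}) is again at least $\gamma L'/8$. Since $\gamma/8=\Gamma(v)/128$, summing over blocks and paths proves (b).

\subsubsection{Discounting}
If slot $t$ has weight $(1-\rho)\rho^{t-1}$, the regret equals $\sum_T\mu_TR(T)$ with $\mu_T=(1-\rho)^2T\rho^{T-1}$. Here $\sum_T\mu_T=1$, so (b) carries over. Also $\sum_T\mu_T/T=1-\rho$. Averaging (\ref{eq:master}) before choosing $\delta$ therefore gives (a) with $1-\rho$ in place of $1/T$.\qed

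\subsection{Proof of Lemma~\ref{lem:none}}
Take unit demand, a safe path of cost $1$, and a path of cost $\theta+\varepsilon n$. The state is constant in time. It equals $2/\varepsilon$ with probability $\varepsilon$ and $0$ otherwise. Until the second path is used, all messages are independent of $\theta$, so its expected cost is at least $2$. By induction it is never used, and the cost is $1$ in every slot. The expected cost of $X^*$ is at most $2\varepsilon$. By Theorem~\ref{thm:main}(a) with $v=0$, PAR matches this in the long run.\qed

\subsection{Proof of Theorem~\ref{thm:selfish}}
Fix a slot, and let $\lambda_k$ be the cost of a cheapest path of pair $k$ at $X^W$. Costs are affine in $(n,\theta)$ jointly, and $n=\E_tX^W$. So for a path $P$ of pair $k$,
\[
\bar c_P=\E_t\sum_{e\in P}c_e(X_e^W,\theta_e)=\E_t\lambda_k+\phi_P.
\]
After rebates, all paths of a pair thus have the same expected cost, and every recommendation is a best response. Since $\phi_Q\ge0$, we also have $\bar c_P-\min_{Q\sim P}\bar c_Q\le\phi_P$.

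Multiply the display by $n_P$ and sum over $P$. Using $C(X^W,\theta)=\sum_kN_k\lambda_k$, we obtain
\[
\sum_Pn_P\phi_P=\E_t\big[C(n,\theta)-C(X^W,\theta)\big].
\]
Now (\ref{eq:any}) with $X=X^W$ proves (b) and (c). For affine latencies with nonnegative coefficients, a Wardrop equilibrium costs at most $4/3$ times the optimum \cite{RT}. Together with (\ref{eq:any}), this proves (a).\qed

\subsection{Proof of Theorem~\ref{thm:tradeoff}}
The safe path costs $\Lambda/2$. The other path costs $\theta+bn$ with $\theta\in\{0,\Lambda\}$, and its reports have independent Gaussian noise of variance $\sigma^2/n$. The demand is $N=\Lambda/(4b)$. Both $X^W$ and $X^*$ send everyone to the stochastic path when $\theta=0$, and nobody otherwise. When $\theta=0$, the regret of a slot is at least $N\Lambda/4-n\Lambda/2$. Put
\[
M=\Big\lfloor\frac{\Lambda^2}{4096A\sigma\sqrt{bv}}\Big\rfloor,\quad L=\Big\lceil\frac\Lambda{4Mv}\Big\rceil,\quad m=\frac{\sigma^2}{16\Lambda^2}.
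\]
Both $M$ and $L$ tend to infinity as $v\to0$, so we may assume $M\ge1$ and $L\ge32m/N$.

Divide time into blocks, each made of $M$ intervals of $L$ slots. For each block independently, draw an index that equals $0$ with probability $7/8$ and is otherwise uniform on $\{1,\dots,M\}$. Set $\theta=0$ on the interval with that index, if there is one, and $\theta=\Lambda$ elsewhere. The state changes at an interval boundary with probability at most $1/(4M)$. So the speed is at most $\Lambda/(4ML)\le v$.

Fix a block and condition on the history before it. Let $\PP_i$ be the law given index $i$. Let $q_t$ be the posterior probability of a nonzero index. Let $\tau$ be the first slot of the block with $q_t>1/4$, or $\infty$ if there is none. As $q_t$ is a martingale with mean $1/8$, we have $\PP(\tau<\infty)\le1/2$. Hence
\[
\PP_0(\tau<\infty)=\tfrac87\,\E[(1-q_\tau)1_{\tau<\infty}]\le\tfrac37.
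\]
Before $\tau$ we have $\E_t\theta\ge3\Lambda/4$, so each user of the stochastic path could gain at least $\Lambda/4$. Let $W_i$ be the total flow on this path during the slots of interval $i$ that precede $\tau$. Put
\[
g_*=\frac{7\sigma^2}{1024\Lambda L},\qquad r_*=\frac{\Lambda^2}{2048bM}.
\]

If $\E_0W_i>m$ for at least $M/2$ intervals, the block's expected deviation gain is at least $\frac78\cdot\frac\Lambda4\cdot\frac M2m=ML\,g_*$.

Otherwise $\E_0W_i\le m$ for at least $M/2$ intervals. Fix one of them. On the history stopped at $\tau$ or at the end of the block, the relative entropy of $\PP_0$ from $\PP_i$ is $\Lambda^2\E_0W_i/(2\sigma^2)\le1/32$. Markov's and Pinsker's inequalities give
\[
\PP_i(\tau=\infty,\ W_i\le8m)\ge\tfrac47-\tfrac18-\tfrac18>\tfrac14.
\]
On this event, interval $i$ has regret at least $LN\Lambda/4-4m\Lambda\ge LN\Lambda/8$. So the block's expected regret is at least $\frac1{16}\cdot\frac14\cdot\frac{LN\Lambda}8=ML\,r_*$.

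Regret and gain are nonnegative. It follows that $R(T)/r_*+G(T)/g_*\ge1$ whenever $ML$ divides $T$. Since $r_*\ge2A\sigma\sqrt{v/b}$, the hypothesis on $R$ gives $G\ge g_*/2$. Finally, as $v\to0$,
\[
\frac{g_*}2\sim\frac7{2^{21}A}\,\sigma\sqrt{v/b},
\]
and $7/2^{21}>10^{-6}$.\qed

\subsection{Proof of Theorem~\ref{thm:carry}}
Let $V=\sum_{e\in S}\sum_{t<T}|\theta_e(t+1)-\theta_e(t)|$, so that $\E(1+V)\le\nu T$. Let $N$ be the total demand. Constants in $O(\cdot)$ depend only on the network, the demands and the costs.

The link flows $X^*$ minimize a strongly convex function over a fixed polytope, and its gradient is Lipschitz in $\theta$. So $X^*$ is Lipschitz in $\theta$ and has total variation $O(V)$. In part (b) the same holds for $X^W$, which minimizes $\sum_e(\ell_e(\theta_e)n_e+\beta_en_e^2/2)$.

\subsubsection{Comparison with Steady-State Costs}
Take any feasible flow sequence. On one link, put $m=w/\beta$ and $u=n-m$, where $\alpha$ and $\beta$ are evaluated at $\theta(t)$. By (\ref{eq:carry}), $w$ is bounded and
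\[
u(t)=\alpha(t)\big(w(t)-w(t-1)\big)/b.
\]
Hence $w(t)u(t)\ge\alpha(t)(w(t)^2-w(t-1)^2)/(2b)$. The sequences $\alpha$ and $\alpha\beta X^*$ are bounded and have variation $O(V)$. Summation by parts gives
\[
\sum_twu\ge-O(1+V),\qquad\Big|\sum_t\beta X^*u\Big|=O(1+V).
\]
Since $nw=\beta m^2+wu$, we have
\begin{align*}
nw&=\beta n^2-\beta u^2-wu,\\
nw&\ge\beta(X^*)^2+2\beta X^*(n-X^*)-2\beta X^*u+wu.
\end{align*}
By the first line, the true cost of any sequence is at most its steady-state cost plus $O(1+V)$. Optimality of $X^*$ gives $\sum_e(\ell_e+2\beta_eX_e^*)(n_e-X_e^*)\ge0$. So by the second line, the true cost of any sequence is at least $\sum_tC(X^*(t),\theta(t))-O(1+V)$.

Apply the first fact to PAR and the second to the best sequence. Theorems~\ref{thm:main}(a) and~\ref{thm:selfish}(a) then give both cost bounds. The slopes $\beta_e$ are at least $b_e$, so the same $B(T)$ applies.

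\subsubsection{Deviation Gain}
In part (b), a link's true cost is its steady-state cost minus $\beta u$, and $u(t)$ is determined by $\HH_t$. So the gain in a slot exceeds its steady-state value by at most $2N\sum_e\beta_e|u_e|$. By Theorem~\ref{thm:selfish}(b), it suffices to show that $\E\sum_t|u(t)|=O(T\sqrt\nu)$ on each link.

With $n(0)=u(0)=0$, we have $u(t)=\alpha(u(t-1)+n(t)-n(t-1))$. Hence
\[
\sum_{t\le T}|u(t)|=O\Big(1+\sum_{t<T}|n(t+1)-n(t)|\Big).
\]
Put $n'(t)=\E_{t+1}X^W(t)$ and $\xi_t=\E|X^W(t+1)-X^W(t)|$. Then $\E|n(t+1)-n'(t)|\le\xi_t$. Since $\E_tn'(t)=n(t)$,
\begin{align*}
\E(n'(t)-n(t))^2&=\E\,n'(t)^2-\E\,n(t)^2\\
&\le\E\,n(t+1)^2-\E\,n(t)^2+2N\xi_t.
\end{align*}
Now $\sum_{t<T}\xi_t=O(T\min\{\nu,1\})$. So the left sides sum to $O(\nu T)$, and Cauchy--Schwarz finishes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:ext}}
(a) Fix a link with congestion term $an^d$. Put
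\[
z_0=(\sigma^2v/a^3)^{1/(3d+1)},\quad\delta=az_0^d,\quad b=\delta/z_0.
\]
Then $\delta^3z_0=\sigma^2v$, and $\delta z_0$ is the claimed term. For $x,n\ge0$, the value $x^{d+1}$ exceeds the tangent at $n$ by
\[
d(d+1)\int_n^x(x-u)u^{d-1}du\ge|x-n|^{d+1}.
\]
Also $aZ^{d+1}\ge bZ^2-\delta z_0$ for all $Z\ge0$. So (\ref{eq:slot}), and hence (\ref{eq:master}), holds with an extra term $\delta z_0$. The link's long-run contribution is at most $\delta z_0(1562+1920\Lambda^2z_0/\sigma^2)$, and $z_0\to0$ as $v\to0$.

For the lower bound, use the construction of Appendix~\ref{app:main} with amplitude $\delta/2$, which is at most $\Lambda/2$ for small $v$. Let the demand be the sum of the values $z_0$. The saving $\gamma=\max_n(\delta n/2-an^{d+1})$ lies in $[\delta z_0/16,\delta z_0/2]$. The bound (\ref{eq:block}) is unchanged, and the first term of (\ref{eq:kl}) becomes $(\delta/2)^2\gamma/(\sigma^2v)\le1/8$. So the path contributes at least $\gamma/8$ per slot.

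(b) In the proof of Theorem~\ref{thm:main}(a), let $\vartheta$ be the given process and take $\delta=\max\{4\Delta,24\eta\}$. The second term of (\ref{eq:master}) is decreasing in $\delta$, and the first grows by at most $25(24\eta)^2/b$.

(c) Assume $S\ne\emptyset$, so that $B(T)>0$. The vectors of scenario regrets attained by randomized policies form a convex set. Suppose none has all coordinates below $B(T)$. A separating hyperplane then gives a prior under which every policy has regret at least $B(T)$. This prior satisfies (\ref{eq:speed}), which contradicts (\ref{eq:any}).

(d) Let $n=\E_tX^*$. By flow integrality, $n$ is the mean of a random integer flow $\hat n$ with $\hat n_e\in\{\lfloor n_e\rfloor,\lceil n_e\rceil\}$. Route $\hat n$, using a fresh coin. This adds $b_e\mathrm{Var}\,\hat n_e\le b_e/4$ to the expected cost of link $e$, and the coin does not affect $J_t$.

If $n_e\ge1$, then $\hat n_e\ge n_e/2$, so $s^{-2}(\hat n_e)\ge s^{-2}(n_e)/2$. If $n_e<1$, the mean of $s^{-2}(\hat n_e)$ is
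\[
\frac{n_e}{\sigma_e^2+5\Lambda_e^2/4}\ge\frac{4n_e}{9\sigma_e^2}\ge\frac49s^{-2}(n_e).
\]
Inequality (\ref{eq:info}) holds for the flows $\hat n$ actually routed, so it holds for $n$ with an extra factor $9/4$. Combining this with (\ref{eq:slot2}) as before proves the claim.\qed

\end{document}
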